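# A Short Proof of Sublinear Time Online Weighted Bipartite Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online weighted bipartite matching with feature vectors, each arriving vector in $\mathbb{R}^d$ must be assigned to one of $n$ stored vectors, and the weight of an edge is an inner product. Hu, Song, Tao, Xu, Yin and Zhuo showed that nearly half of the optimum can be obtained in time sublinear in $n$ per arrival. Their proof relies on submodular welfare maximization and on optimal data-dependent hashing. We give a short proof from first principles: hash the stored vectors once, sort each bucket by the weight its vectors currently hold, and read only the first few entries. The argument also lowers the exponent of the running time and removes the multiplicative error parameter.

## 1 Introduction

Online bipartite matching models a platform that assigns each arriving user to one of $n$ items. Users and items are often represented by vectors in $\mathbb{R}^d$, and the value of a pair is their inner product. Call the largest weight that an item has received so far its *price*. The greedy algorithm gives each user the item that maximizes weight minus price. It earns half of the optimum, but spends $O(nd)$ time on every arrival.

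Hu et al. [HST+22] reduced this time to $dn^{\rho}$ with $\rho<1$, up to logarithmic factors. They append the price to each item as an extra coordinate and call a maximum inner product search structure [SSX21], which rests on the data-dependent hashing theorem of Andoni and Razenshteyn [AR15]. They then apply a theorem on submodular welfare maximization to an auxiliary instance. This suggests a question:

> *Does sublinear time online matching have an elementary, self-contained proof?*

We give such a proof. It makes two contributions.

- **Prices stay out of the geometry.** If the price is a coordinate, the stored points move, and their positions depend on earlier random answers. A search guarantee for a fixed dataset then needs further justification. Here prices only determine the order inside a bucket. Our success event does not mention them, so it holds for all prices at once.
- **Data-dependent hashing is unnecessary.** The matching analysis needs only an additive approximation. For an additive gap, plain Gaussian hashing already beats the required exponent, by a one-line inequality (Lemma 2.3).

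The proof of the main theorem invokes no result on hashing, near neighbor search or submodular functions.

**Roadmap.** Section 2 analyzes the hash function. Section 3 defines the problem and proves the matching inequality. Section 4 builds the data structure, and Section 5 derives the main theorem. Appendix A treats the two linear time results of [HST+22].

### 1.1 Our Results

Write $\mathsf{alg}$ for the value earned by the algorithm and $\mathsf{opt}$ for the optimum.

**Theorem 1.1** (Main result, informal version of Theorem 5.1). *Suppose the $n$ offline points have norm at most $D$ and the online points have norm at most $1$. For $0<\tau<D$ and $\delta\in(0,1)$, some online algorithm for the weight $w(u,v)=\langle u,v\rangle$ spends*
$$O\big(d\,n^{\frac{D-\tau}{D+\tau}+o(1)}\log(n/\delta)\big)$$
*time per arrival and, with probability at least $1-\delta$, achieves*
$$\mathsf{alg}\ge \tfrac12(\mathsf{opt}-n\tau).$$

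The sublinear time theorem of [HST+22, Theorem 1.4] has a further parameter $\epsilon\in(0,1)$. It guarantees $\mathsf{alg}\ge\frac12\min\{(1-\epsilon)\mathsf{opt},\,\mathsf{opt}-n\tau\}$ with exponent $f(1-\epsilon,t)+o(1)$, where $t=\tau/D$ and
$$f(1-\epsilon,t)=\frac{1-t}{1+t-2(1-\epsilon)t}>\frac{1-t}{1+t}=\frac{D-\tau}{D+\tau}.$$
Theorem 5.1 therefore implies that theorem for every $\epsilon$, including the space and preprocessing bounds of its formal version. For example, at $D=1$ and $\epsilon=\tau=1/4$ the exponent falls from $6/7$ to $3/5$. When $\tau\ge D$ we have $\mathsf{opt}\le n\tau$, and any assignment meets either guarantee.

### 1.2 Related Work

**Online Weighted Bipartite Matching.** The model is edge-weighted matching with free disposal [FKM+09]. The ratio $1/2$ for greedy is classical [FNW78, LLN06], and Lemma 3.2 is the usual charging argument with an error term. Work after [HST+22] studies fast matching with deadlines [SWYY25] and with adaptively chosen arrivals under a sparsity assumption [FFL+25]. We know of no other proof of the theorem considered here.

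**Data Structures for Similarity Search.** Our ingredients have precedents. Concatenating hash functions, repeating tables and cutting off the scan go back to Indyk and Motwani [IM98]. Our hash function is a truncated form of Spherical LSH [AINR14, AR15], which is related to the rounding in [KMS98]. Its collision exponent is known from the first two papers, and we include a short derivation. Keys of every length are used in [BCG05, AAP17].

The closest precedent for our search procedure is due to Aumüller, Pagh and Silvestri [APS20], who sort buckets by a random rank in order to sample a near neighbor uniformly. We sort by price instead, and show that the combination implements the greedy step up to an additive error.

## 2 Preliminaries

Section 2.1 bounds the collision probability of the hash function. Section 2.2 records an inequality and a change of coordinates.

**Notations.** Let $[n]=\{1,\dots,n\}$, and assume $n\ge2$. Arithmetic on reals and sampling a Gaussian take unit time. Every $o(1)$ is a function of $n$ alone. For $a\in[0,1]$, put
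$$\phi(a)=\frac{1-a}{1+a}=\frac{2}{1+a}-1 .$$

### 2.1 Locality Sensitive Hashing

A standard Gaussian $Z$ satisfies, for $z\ge0$,
$$\tfrac13e^{-(z+1)^2/2}\le\Pr[Z\ge z]\le\tfrac12e^{-z^2/2}.\tag{1}$$
For the lower bound, integrate the density over $[z,z+1]$. For the upper bound, integrate $e^{-(z+x)^2/2}\le e^{-z^2/2}e^{-x^2/2}$ over $x\ge0$.

**Definition 2.1** (Gaussian hash). Fix an integer $J\ge2$ and let $s=\sqrt{2\ln J}>1$. Draw independent standard Gaussian vectors $g_1,\dots,g_J$. For a unit vector $x$, let $h(x)$ be the least $j$ with $\langle g_j,x\rangle\ge s$, and leave $h(x)$ undefined if there is none. Two vectors *collide* if their hash values are defined and equal.

**Lemma 2.2.** *Let $x,y$ be unit vectors, let $a=\langle x,y\rangle$, and let $\eta=22/s$.*

1. *If $a\le b$ and $b\in[0,1]$, then $x$ and $y$ collide with probability at most $J^{-\phi(b)}$.*
2. *If $a\ge0$, then they collide with probability at least $J^{-\phi(a)-\eta}$.*

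*Proof.* For a standard Gaussian vector $g$, let $q$ be the probability that both $\langle g,x\rangle$ and $\langle g,y\rangle$ are at least $s$. Let $r$ be the probability that at least one of them is. The collision probability is $P=q\sum_{j=0}^{J-1}(1-r)^j$. By (1) we have $r\le1/J$. Since $(1-1/J)^{J-1}\ge1/e$, it follows that
$$Jq/e\le P\le Jq .$$
The vectors $x+y$ and $x-y$ are orthogonal. Hence $A=\langle g,x+y\rangle/2$ and $B=\langle g,x-y\rangle/2$ are independent centered Gaussians, with variances $(1+a)/2$ and $(1-a)/2$. In these terms, $q=\Pr[A\ge s+|B|]$.

For Part 1, (1) gives $q\le\Pr[A\ge s]\le e^{-s^2/(1+b)}=J^{-1-\phi(b)}$.

For Part 2, we have
$$q\ \ge\ \Pr[|B|\le1]\cdot\Pr[A\ge s+1]\ \ge\ \tfrac12\cdot\tfrac13e^{-(s+2)^2/(1+a)}\ \ge\ \tfrac16e^{-4s-4}J^{-1-\phi(a)},$$
where the second step uses Chebyshev's inequality for $B$ and (1) with $\operatorname{Var}A\le1$, and the third uses $a\ge0$. Thus $P\ge e^{-4s-7}J^{-\phi(a)}$. Finally, $e^{-4s-7}\ge e^{-11s}=J^{-\eta}$. ∎

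### 2.2 Other Useful Facts

The next lemma says that an additive gap of $t$ is hardest to detect when the two inner products are $t$ and $0$.

**Lemma 2.3.** *If $b,t\ge0$ and $b+t\le1$, then $\phi(b+t)\le\phi(b)\phi(t)$.*

*Proof.* Adding $bt$ to the numerator and denominator of a fraction in $[0,1]$ cannot decrease it. Therefore
$$\phi(b+t)\le\frac{1-b-t+bt}{1+b+t+bt}=\phi(b)\phi(t).\qquad∎$$

**Definition 2.4** (Asymmetric transformation [NS15]). For an offline point with $\|u\|_2\le D$ and an online point with $\|v\|_2\le1$, put
$$\bar u=\Big(u/D,\ \sqrt{1-\|u/D\|_2^2},\ 0\Big),\qquad \bar v=\Big(v,\ 0,\ \sqrt{1-\|v\|_2^2}\Big).$$
These are unit vectors in $\mathbb{R}^{d+2}$, and $\langle\bar u,\bar v\rangle=\langle u,v\rangle/D$.

## 3 Online Weighted Bipartite Matching With Approximate Gains

Section 3.1 states the problem. Section 3.2 shows that nearly greedy choices suffice.

### 3.1 The Online Matching Problem

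**Definition 3.1.** A set $U\subset\mathbb{R}^d$ of $n$ offline points and a weight function $w$ are given. Online points arrive one at a time, and each must be assigned to a point of $U$ on arrival. The arrival sequence is unknown to the algorithm and does not depend on its random choices.

Each $u\in U$ has a *price* $p_u$, initially $0$. Assigning $v$ to $u$ raises $p_u$ by the *gain* $\Delta_v=\max\{0,w(u,v)-p_u\}$. The value of the assignment is $\mathsf{alg}=\sum_u p_u$, and $\mathsf{opt}$ is the largest value of any assignment of the same points.

Only the heaviest edge at each offline point counts. So $\mathsf{opt}$ is the weight of a maximum weight one-to-one matching. Fix such a matching $M$, depending only on the input.

### 3.2 Approximate Gains Suffice

**Lemma 3.2.** *Let $\lambda,\tau\ge0$. Suppose that every $(u,v)\in M$ satisfies*
$$\Delta_v+p_u\ge\lambda\,w(u,v)-\tau,\tag{2}$$
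*where $p_u$ is the price just before $v$ arrives. Then $\mathsf{alg}\ge\frac12(\lambda\,\mathsf{opt}-|M|\tau)$.*

*Proof.* Prices never fall, so (2) also holds with the final prices. The gains are nonnegative and sum to $\mathsf{alg}$, and the same is true of the final prices. Summing (2) over $M$ gives $2\,\mathsf{alg}\ge\lambda\,\mathsf{opt}-|M|\tau$. ∎

## 4 Dynamic Data Structure

We now build a structure that maximizes inner product minus price, up to an additive error $t$.

**Theorem 4.1.** *Let $t,\delta\in(0,1)$. For some $\rho=\phi(t)+o(1)$, there is a data structure of size $O((n^{1+\rho}+dn)\log(n/\delta))$ with these operations:*

- *$\mathrm{Build}(X)$ stores a set $X$ of $n$ unit vectors in $\mathbb{R}^d$, each with price $0$, in time $O(dn^{1+\rho}\log(n/\delta))$.*
- *$\mathrm{SetPrice}(x,p)$ sets $p_x\gets p$ in time $O(dn^{\rho}\log(n/\delta))$.*
- *$\mathrm{Search}(y)$ takes a unit vector and returns some $\hat x\in X$ in time $O(dn^{\rho}\log(n/\delta))$.*

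*Fix $x\in X$ and a unit vector $y$ with $\langle x,y\rangle\ge t$. With probability at least $1-\delta/n$ over $\mathrm{Build}$, simultaneously for all settings of the prices, the output of $\mathrm{Search}(y)$ satisfies*
$$\langle\hat x,y\rangle-p_{\hat x}\ \ge\ \langle x,y\rangle-p_x-t.\tag{3}$$

**Construction.** Use the Gaussian hash with $J=\lceil e^{\sqrt{\ln n}}\rceil$, so that $J=n^{o(1)}$ and $\eta=\Theta((\log n)^{-1/4})$. Put
$$K=\big\lceil (2/t)\log_J n\big\rceil,\qquad L=\big\lceil n^{\phi(t)}J^{1+K\eta}\big\rceil,\qquad R=\big\lceil3\ln(n/\delta)\big\rceil .$$
A *table of depth $k$* draws $k$ hash functions and groups $X$ into *buckets* by the key $(h_1(x),\dots,h_k(x))$. A stored point with an undefined hash value is left out of the table, and a query with one gets an empty bucket. A *block* consists of $L$ tables of the same depth. All hash functions are independent.

- $\mathrm{Build}$ creates $R$ blocks of each depth $k\in[K]$, and keeps every bucket sorted by price.
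- $\mathrm{SetPrice}$ moves the point to its new position within each of its buckets.
- $\mathrm{Search}(y)$ visits every block. It merges the $L$ buckets of $y$ in increasing order of price, keeping repetitions, and stops after $4L$ entries or when none remain. Among all entries $z$ read in all blocks, it returns one maximizing $\langle z,y\rangle-p_z$. If it read none, it returns any point.

Theorem 4.1 follows from the next two lemmas.

**Lemma 4.2** (Correctness). *$\mathrm{Search}$ has the guarantee stated in Theorem 4.1.*

*Proof.* Let $a=\langle x,y\rangle$ and $b=a-t\in[0,1-t]$. Call $z\in X$ *far* if $\langle z,y\rangle<b$. Call a block *good* if the $L$ buckets of $y$ together contain $x$ and contain fewer than $4L$ far entries, counted with repetition. Whether a block is good does not depend on the prices.

One good block implies (3). This is clear if $\mathrm{Search}$ reads $x$. Otherwise it reads $4L$ entries of that block, all of price at most $p_x$. One of them, say $z$, is not far, and so $\langle z,y\rangle-p_z\ge b-p_x$.

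It remains to find a good block. Take $k=\lceil(\log_Jn)/\phi(b)\rceil$, which lies in $[K]$ because $\phi(b)\ge t/2$. By Lemma 2.3,
$$k\,\phi(a)\le\frac{\phi(a)}{\phi(b)}\log_Jn+1\le\phi(t)\log_Jn+1 .$$
In a table of depth $k$, Lemma 2.2 now shows that the bucket of $y$ contains

- any given far point with probability at most $J^{-k\phi(b)}\le1/n$;
- the point $x$ with probability at least $J^{-k\phi(a)-k\eta}\ge n^{-\phi(t)}J^{-1-K\eta}\ge1/L$.

So a block of depth $k$ misses $x$ with probability at most $(1-1/L)^L\le1/e$. Its expected number of far entries is at most $L$, so by Markov's inequality it has $4L$ or more with probability at most $1/4$. Since $1/e+1/4<2/3$, the probability that none of the $R$ blocks of depth $k$ is good is at most $(2/3)^R\le e^{-R/3}\le\delta/n$. ∎

Let $W=K^2JL$. If $W>n$, we build no tables and let $\mathrm{Search}$ scan all of $X$, which satisfies (3) with certainty.

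**Lemma 4.3** (Time and space). *The time and space bounds of Theorem 4.1 hold in the worst case.*

*Proof.* Suppose $W\le n$. In each of the $KRL$ tables, use balanced search trees for the set of keys and for every bucket. Computing a key, finding its bucket and moving one entry take $O(KJd\log n)$ time. Merging with a heap and scoring the entries take $O(L(d+\log n))$ time per block. Thus $\mathrm{Search}$ and $\mathrm{SetPrice}$ take $O(RWd\log n)$ time, and $\mathrm{Build}$ takes $n$ times this bound. A table occupies $O(nK+KJd)$ words, so the total space, including $X$, is $O(RWn+Rdn)$.

If $W>n$, the scan needs $O(dn)$ time and space. It therefore suffices to show that
$$\min\{W,n\}\le n^{\phi(t)+o(1)}.$$
If $t<\sqrt\eta$, this follows from $\phi(t)\ge1-2t\ge1-2\sqrt\eta$. If $t\ge\sqrt\eta$, then $K$ is polylogarithmic in $n$ and $J^{K\eta}\le J^{\eta}n^{2\eta/t}\le Jn^{2\sqrt\eta}$. Hence $W\le2K^2J^3n^{\phi(t)+2\sqrt\eta}\le n^{\phi(t)+o(1)}$. ∎

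## 5 Combination

Running the greedy algorithm with $\mathrm{Search}$ in place of a linear scan proves the main theorem.

**Theorem 5.1** (Formal version of Theorem 1.1). *Let $0<\tau<D$ and $\delta\in(0,1)$. For some $\rho=\frac{D-\tau}{D+\tau}+o(1)$, the online matching problem with $w(u,v)=\langle u,v\rangle$ has a data structure of size $O((n^{1+\rho}+dn)\log(n/\delta))$ with these operations:*

- *$\mathrm{Init}(U)$ preprocesses $n$ offline points of norm at most $D$ in time $O(dn^{1+\rho}\log(n/\delta))$.*
- *$\mathrm{Update}(v)$ assigns an online point of norm at most $1$ in time $O(dn^{\rho}\log(n/\delta))$.*
- *$\mathrm{Query}()$ returns $\mathsf{alg}$ in time $O(1)$.*

*After any fixed sequence of $m$ arrivals, with probability at least $1-\delta$,*
$$\mathsf{alg}\ge\tfrac12\big(\mathsf{opt}-\min\{m,n\}\,\tau\big).$$

*Proof.* $\mathrm{Init}$ builds the structure of Theorem 4.1 on $\{\bar u:u\in U\}$ with $t=\tau/D$. The price of $\bar u$ is kept equal to $p_u/D$. $\mathrm{Update}(v)$ calls $\mathrm{Search}(\bar v)$ and assigns $v$ to the corresponding offline point $\hat u$. It computes $\Delta_v$ exactly, calls $\mathrm{SetPrice}$, and adds $\Delta_v$ to a counter, which $\mathrm{Query}$ returns. The time and space bounds follow from Theorem 4.1.

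Apply the guarantee of Theorem 4.1 to $(\bar u,\bar v)$ for each $(u,v)\in M$ with $\langle u,v\rangle\ge\tau$. There are at most $n$ such pairs, and they are fixed by the input. With probability at least $1-\delta$, inequality (3) holds for all these pairs and all prices, including the prices that the algorithm produces. Multiplying (3) by $D$ gives
$$\Delta_v\ge\langle\hat u,v\rangle-p_{\hat u}\ge\langle u,v\rangle-p_u-\tau,$$
which is (2) with $\lambda=1$. For the other pairs of $M$, (2) holds because its right side is negative. Lemma 3.2 and $|M|\le\min\{m,n\}$ complete the proof. ∎

**Remark 5.2.** Replacing $\delta$ by $\delta/n$ changes the bounds by a constant factor. The guarantee then holds simultaneously after each of the first $n$ arrivals.

## 6 Conclusion

Sublinear time online matching follows from a Gaussian collision estimate, buckets sorted by price, and the usual charging argument for greedy. The proof gives the theorem of [HST+22] with a smaller exponent and without the parameter $\epsilon$. The result is asymptotic: our $o(1)$ term is $O((\log n)^{-1/8})$, and we have not optimized it. We leave open whether the exponent $(D-\tau)/(D+\tau)$ is best possible for the space used.

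## Appendix A: The Two Linear Time Results

Theorems 1.2 and 1.3 of [HST+22] give update time nearly linear in $n+d$. In the model of Definition 3.1, both follow from Lemma 3.2 and one random projection, with slightly better constants. The estimation subroutines in [HST+22] also tolerate adaptive queries. Their matching theorems do not state that property, and we do not reprove it.

We use the standard chi-squared bound behind the Johnson–Lindenstrauss lemma [Wai19, Chapter 2]. If $G$ is an $\ell\times d$ matrix with independent $N(0,1/\ell)$ entries, $\gamma\in(0,1)$, and $z$ is fixed, then
$$(1-\gamma)\|z\|_2^2\le\|Gz\|_2^2\le(1+\gamma)\|z\|_2^2\tag{4}$$
with probability at least $1-2e^{-\ell\gamma^2/8}$.

**Theorem A.1.** *Let $\epsilon,\delta\in(0,1)$, and suppose there are at most $n$ arrivals. Each guarantee below can be achieved with probability at least $1-\delta$. With $\ell=\lceil8\gamma^{-2}\ln(4n^2/\delta)\rceil$, the space and $\mathrm{Init}$ time are $O(\ell nd)$, the $\mathrm{Update}$ time is $O(\ell(n+d))$, and the $\mathrm{Query}$ time is $O(1)$.*

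1. *For $w(u,v)=\|u-v\|_2$ and $\gamma=\epsilon$: $\ \mathsf{alg}\ge\frac12(1-\epsilon)\mathsf{opt}$.*
2. *For $w(u,v)=\langle u,v\rangle$ with $\|u\|_2\le D$, $\|v\|_2\le1$ and $\gamma=\epsilon/D$: $\ \mathsf{alg}\ge\frac12\mathsf{opt}-n\epsilon$.*

*Proof.* Store $G$ and all vectors $u$ and $Gu$. When $v$ arrives, compute $Gv$ and the estimates $\tilde w(u,v)$ defined below. Assign $v$ to a point $\hat u$ maximizing $\tilde w(u,v)-p_u$, and update its price and the total using the true weight. This meets the time and space bounds.

If $\lambda w-\tau\le\tilde w\le w$ on all pairs, then (2) holds, because
$$\Delta_v\ge\tilde w(\hat u,v)-p_{\hat u}\ge\tilde w(u,v)-p_u\ge\lambda w(u,v)-\tau-p_u .$$
By a union bound, (4) holds for any $2n^2$ fixed vectors with probability at least $1-\delta$.

For Part 1, apply (4) to the vectors $u-v$ and take $\tilde w=\|Gu-Gv\|_2/\sqrt{1+\epsilon}$. Then $(1-\epsilon)w\le\tilde w\le w$, and Lemma 3.2 applies with $\lambda=1-\epsilon$ and $\tau=0$.

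For Part 2, assume $\epsilon<D$, since otherwise the bound is vacuous. Apply (4) to the vectors $u/D\pm v$. The polarization identity gives
$$|\langle Gu,Gv\rangle-\langle u,v\rangle|\le\frac{D\gamma}{4}\big(\|u/D+v\|_2^2+\|u/D-v\|_2^2\big)\le\epsilon .$$
Take $\tilde w=\langle Gu,Gv\rangle-\epsilon$. Then $w-2\epsilon\le\tilde w\le w$, and Lemma 3.2 applies with $\lambda=1$ and $\tau=2\epsilon$. ∎
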